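# A One-Identity Proof of the Optimality of UniCoRn

Claude

*Autonomous unpublished manuscript*

## Abstract

In a producer side experiment, a recommender system must display one list although its items belong to treatment groups that use different rankers. The UniCoRn design of Nandy, Venugopalan, Lo and Chatterjee sorts the items by the ranks they would receive under their own treatments. The main theorem of their paper says that this minimizes the mean squared ranking error, and their proof relies on the rearrangement inequality. We prove the theorem, for any number of treatments, from one algebraic identity and without any auxiliary result. We put a price on each slot so that UniCoRn gives every item its cheapest slot. All rankings pay the same total price, so optimality follows. We also give a short proof of the accompanying bias and variance bounds by computing both quantities exactly.

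## 1 Introduction

A/B testing works best when the outcome of one unit does not depend on the treatment of another. Producers in a two-sided marketplace violate this condition because their items compete for the same slots. Ideally, each item would appear where its own ranker would put it if that ranker served the whole platform. Two items may then claim one slot, and the experiment has to resolve the conflict.

One approach [3] keeps the experimental groups small, so that conflicts are rare. This limits statistical power. The UniCoRn design of Nandy et al. [9] allows groups of any size, and its fully mixed version is optimal for squared ranking error [9, Theorem 1]. Wang and Ba [13] quote this result and study how the tie-breaking rule affects the distribution of the displayed ranks.

The only proof of the optimality theorem that we know of is the original one. It expands the error into three sums, observes that two do not depend on the design, and applies the rearrangement inequality [4, Theorem 368] to the third. A self-contained version must also prove that inequality. The usual options are repeated exchanges, or summation by parts followed by a comparison of partial sums. For ranks, one can instead use a double count over inversions [2, Exercise 5.23]; see also [10, Theorem 2.5].

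In this work, we avoid all of these steps. **Once the slots are suitably priced, the theorem holds for each item separately.** Checking this requires only the signs of the terms in one sum.

Certifying an assignment by prices is a classical idea [6, 11]. Prices built from the differences between neighbouring slots are familiar from position auctions [12], and prices in sorted assignment problems are studied in [8]. We do not claim the technique as new. Our contribution is to apply it here with a closed-form price that absorbs the square, which reduces the theorem to identity (4) below.

Specifically, this paper provides:

- A self-contained proof of the optimality theorem, covering all competing designs, all tie-breaking rules and any number of treatments.
- A short derivation of the exact bias and variance, which yields the bounds of [9, Theorem 2] and their equality case.
- An example showing that the variance bound must be read conditionally on the counterfactual rankings.

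Section 2 fixes the notation. Section 3 recalls the design and states the results, and Section 4 illustrates them with two examples. Section 5 discusses their scope. The proofs are in the appendix.

## 2 Problem setup

**Notation and terminology:** The producers are partitioned into groups $P_0,\dots,P_{\mathcal K}$, which receive the ranking models $T_0,\dots,T_{\mathcal K}$. We write $i\in P_k$ when the producer of item $i$ lies in $P_k$. A session $s$ has a set $\mathcal I_s$ of $n$ items, and a *ranking* is a bijection from $\mathcal I_s$ to the slots $\{1,\dots,n\}$.

The *counterfactual ranking* $R_k$ is the ranking obtained when $T_k$ ranks all of $\mathcal I_s$. The *ideal rank* of an item is
$$R^*(i)=R_k(i)\qquad\text{for } i\in P_k .$$
Items from different groups may share an ideal rank. A *design* $\mathcal D$ is any rule, possibly randomized, that outputs a ranking $R_{\mathcal D}$ in each session. The dependence of all ranks on the session is suppressed.

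**Design accuracy:** We use the quality measure of [9].

**Definition 1.** The inaccuracy of a design $\mathcal D$ is
$$\mathit{Inaccuracy}(\mathcal D)=\mathbb E\big[(R_{\mathcal D}(i)-R^*(i))^2\big].$$

As in the proof in [9], the item $i$ is drawn uniformly from $\mathcal I_s$. The expectation also covers the session, the treatment allocation and the random choices of the design, whose distributions may be arbitrary.

## 3 UniCoRn and its optimality

### 3.1 The UniCoRn algorithm

Algorithm 1 of [9] has a parameter $\alpha$, the fraction of control producers whose items take part in the reranking. Both theorems of that paper concern $\alpha=1$. In that case every item takes part, and the score on which the algorithm sorts is $R^*$. The resulting design $\mathcal D_U$ is as follows.

> **Algorithm 1** (UniCoRn with $\alpha=1$ [9]). In each session:
> 1. Compute $R^*(i)$ for every $i\in\mathcal I_s$.
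> 2. Display the items in nondecreasing order of $R^*$, breaking ties uniformly at random.

### 3.2 Multiple treatments

For $\mathcal K>1$, Nandy et al. describe two variants, called greater mixing and limited mixing. At $\alpha=1$ both rerank all items, so both are Algorithm 1. No separate argument is needed for them.

### 3.3 Theoretical results

We first state the main theorem. It is Theorem 1 of [9], in a form that holds before any expectation is taken.

**Theorem 1 (Optimality).** *Let $\mathcal K\ge1$, let $T_0,\dots,T_{\mathcal K}$ be any models, and let $\mathcal D$ be any design. For every session, every allocation and every outcome of the random choices,*
$$\sum_{i\in\mathcal I_s}\big(R_{\mathcal D_U}(i)-R^*(i)\big)^2\le\sum_{i\in\mathcal I_s}\big(R_{\mathcal D}(i)-R^*(i)\big)^2. \tag{1}$$
*Consequently,*
$$\mathbb E\big[(R_{\mathcal D_U}(i)-R^*(i))^2\mid\mathcal I_s\big]\le\mathbb E\big[(R_{\mathcal D}(i)-R^*(i))^2\mid\mathcal I_s\big],$$
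*and $\mathit{Inaccuracy}(\mathcal D_U)\le \mathit{Inaccuracy}(\mathcal D)$.*

Next, we turn to the bias and variance when $\mathcal K=1$. As in the proof of [9, Theorem 2], we assume that the items are allocated independently of each other and of the rankings. Each goes to $P_1$ with probability $p_1\in(0,1)$ and to $P_0$ with probability $p_0=1-p_1$. Say that an item *straddles* $r$ if one of its two counterfactual ranks is less than $r$ and the other is greater than $r$.

**Theorem 2 (Bias and variance).** *Fix $\mathcal I_s$, $R_0$, $R_1$, an item $i$ and $k\in\{0,1\}$. Put $r=R_k(i)$, $r'=R_{1-k}(i)$ and $c=p_{1-k}/2$. Let $M$ be the number of items that straddle $r$. Conditionally on $i\in P_k$,*
$$\mathbb E\big[R_{\mathcal D_U}(i)\big]-r=c\,\operatorname{sign}(r'-r),\qquad \operatorname{Var}\big(R_{\mathcal D_U}(i)\big)=Mp_0p_1+c(1-c)\,1_{\{r'\ne r\}}. \tag{2}$$
*In particular,*
$$\big|\mathbb E[R_{\mathcal D_U}(i)]-r\big|\le c,\qquad \operatorname{Var}\big(R_{\mathcal D_U}(i)\big)\le 2\min(r-1,n-r)\,p_0p_1+c(1-c). \tag{3}$$
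*Both bounds are attained when $R_1$ is the reverse of $R_0$ and $r\ne(n+1)/2$.*

Our $c$ is the constant $c(k,p_1)$ of [9]. When the item set determines the two rankings, (3) and its equality case are exactly Theorem 2 of that paper.

If the rankings are still random given $\mathcal I_s$, we can average (2) over them, conditionally on $R_k(i)=r$. The bias bound survives. So does the equality case, where neither moment depends on the rankings. For the variance, (2) and (3) give
$$\operatorname{Var}\big(R_{\mathcal D_U}(i)\big)\le\mathbb E\big[(R_{\mathcal D_U}(i)-r)^2\big]\le 2\min(r-1,n-r)\,p_0p_1+c .$$
Section 4.2 shows that the final $c$ cannot in general be replaced by $c(1-c)$ in this setting.

## 4 Numerical examples

### 4.1 Slot prices

We use the running example of [9]. It has eight items, two opposite rankings, and sorted ideal ranks $(a_1,\dots,a_8)=(1,1,2,2,3,3,4,4)$. The proof of Theorem 1 gives slot $m$ the price
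$$v(m)=2(a_1+\dots+a_m)-m^2 .$$
The table lists error plus price, $(m-a)^2+v(m)$, for an item of ideal rank $a$. The slots that UniCoRn uses are in bold.

| slot $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| price $v(m)$ | 1 | 0 | −1 | −4 | −7 | −12 | −17 | −24 |
| $a=1$ | **1** | **1** | 3 | 5 | 9 | 13 | 19 | 25 |
| $a=2$ | 2 | 0 | **0** | **0** | 2 | 4 | 8 | 12 |
| $a=3$ | 5 | 1 | −1 | −3 | **−3** | **−3** | −1 | 1 |
| $a=4$ | 10 | 4 | 0 | −4 | −6 | −8 | **−8** | **−8** |

Every bold entry is a minimum of its row. The bold entries sum to $-20$ and the prices sum to $-64$. Hence every ranking has total squared error at least $44$, and UniCoRn attains this value.

### 4.2 Random counterfactual rankings

Take three items $x,i,y$. Let $T_1$ order them as $(x,i,y)$, and let $T_0$ order them as $(i,x,y)$ or $(x,y,i)$ with equal probability. Condition on $i\in P_1$, so that $r=2$.

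Under either control ranking, $M=0$. By (2), the two conditional means are $2-c$ and $2+c$, and both conditional variances are $c(1-c)$. The overall variance is therefore $c(1-c)+c^2=c$. At $p_1=0.1$ this equals $0.45$, whereas the variance bound in (3) equals $0.4275$. Thus that bound needs the conditioning on $R_0$ and $R_1$ made explicit in Theorem 2.

## 5 Discussion

The proof of Theorem 1 uses two facts: UniCoRn sorts by $R^*$, and a ranking fills each slot once. It needs no induction, no sequence of exchanges, no count over pairs and no separate treatment of ties. With a different price, the same argument covers every convex function of the ranking error, including the absolute error (Appendix A.2).

**Limitations and future work:** Like the original results, ours concern $\alpha=1$ and measure error in ranks. They do not imply that UniCoRn is optimal for estimating treatment effects. In particular, Theorem 1 holds for every tie-breaking rule, although that choice can bias the comparison between groups [13]. Theorem 2 assumes independent allocation of items. It would be useful to extend it to sessions in which several items share a producer.

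## References

[1] B. Edelman, M. Ostrovsky and M. Schwarz. Internet advertising and the generalized second-price auction. *American Economic Review*, 97:242–259, 2007.

[2] D. Grinberg. Notes on the combinatorial fundamentals of algebra. arXiv:2008.09862.

[3] V. Ha-Thuc et al. A counterfactual framework for seller-side A/B testing on marketplaces. In *SIGIR*, 2020.

[4] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[5] A. J. Hoffman. On simple linear programming problems. In *Convexity*, Proc. Sympos. Pure Math. 7, pages 317–327, 1963.

[6] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

[7] G. G. Lorentz. An inequality for rearrangements. *American Mathematical Monthly*, 60:176–179, 1953.

[8] F. J. Martínez de Albéniz and C. Rafels. Monge assignment games. Working paper E12/282, Universitat de Barcelona, 2012.

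[9] P. Nandy, D. Venugopalan, C. Lo and S. Chatterjee. A/B testing for recommender systems in a two-sided marketplace. In *NeurIPS*, 2021. arXiv:2106.00762.

[10] J. Sack and H. Úlfarsson. Refined inversion statistics on permutations. arXiv:1106.1995.

[11] L. S. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1:111–130, 1971.

[12] H. R. Varian. Position auctions. *International Journal of Industrial Organization*, 25:1163–1178, 2007.

[13] Y. Wang and S. Ba. Producer-side experiments based on counterfactual interleaving designs for online recommender systems. arXiv:2310.16294, 2023.

## A Appendix

### A.1 Proofs

**Proof of Theorem 1.** Label the items $1,\dots,n$ in the order in which UniCoRn displays them, and put $a_i=R^*(i)$. Then $a_1\le\dots\le a_n$. Give slot $m$ the price $v(m)=2(a_1+\dots+a_m)-m^2$. For every item $i$ and slot $m$,
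$$(m-a_i)^2+v(m)=a_i^2+2\sum_{j=1}^{m}(a_j-a_i). \tag{4}$$
The terms $a_j-a_i$ are nonpositive for $j\le i$ and nonnegative for $j>i$, so $m=i$ minimizes (4). Hence
$$(i-a_i)^2+v(i)\le\big(R_{\mathcal D}(i)-a_i\big)^2+v\big(R_{\mathcal D}(i)\big).$$
Sum over $i$. The prices cancel because $R_{\mathcal D}$ uses each slot once, and this gives (1). Dividing by $n$ and taking expectations gives the other two claims. ∎

**Proof of Theorem 2.** As in [9], we count the predecessors of $i$, but we do so one item at a time. Write $R_{\mathcal D_U}(i)=1+\sum_{j\ne i}X_j$, where $X_j$ indicates that $j$ is displayed before $i$. Define, for every item $j$,
$$\pi_j=p_0\,h(R_0(j))+p_1\,h(R_1(j)),\qquad h(m)=\tfrac12\big(1-\operatorname{sign}(m-r)\big).$$
Only the item with $R_{1-k}(j)=r$ can tie with $i$. So each $X_j$ depends only on the allocation of $j$ and, for that one item, on a fair coin. The $X_j$ with $j\ne i$ are therefore independent Bernoulli variables with means $\pi_j$.

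*Mean.* Since $R_0$ and $R_1$ are bijections, $\sum_j\pi_j=\sum_{m=1}^n h(m)=r-\frac12$. Also $\pi_i=\frac12-c\operatorname{sign}(r'-r)$. Thus the mean rank is
$$1+\big(r-\tfrac12\big)-\pi_i=r+c\operatorname{sign}(r'-r).$$

*Variance.* Every $j\ne i$ has $R_k(j)\ne r$, so it falls into exactly one of three cases.

- Both of its ranks lie on the same side of $r$. Then $\pi_j\in\{0,1\}$.
- It straddles $r$. Then $\pi_j\in\{p_0,p_1\}$, and there are $M$ such items.
- $R_{1-k}(j)=r$. Then $\pi_j\in\{c,\,p_k+c\}=\{c,\,1-c\}$. There is one such item if $r'\ne r$, and none otherwise.

Summing $\pi_j(1-\pi_j)$ over $j\ne i$ completes (2).

*Bounds.* Put $t=\min(r-1,n-r)$. A straddling item occupies one of the first $r-1$ slots in one of the two rankings, and one of the last $n-r$ slots in the other. Hence $M\le2t$, which gives (3).

Finally, suppose that $R_1=n+1-R_0$. The first $t$ and the last $t$ items of $R_0$ each have one rank at most $t<r$ and the other at least $n+1-t>r$. Thus $M=2t$. If also $r\ne(n+1)/2$, then $r'=n+1-r\ne r$, and (2) gives equality in both bounds. ∎

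### A.2 Extension to convex losses

Inequality (1) remains true when the square is replaced by any convex function $f:\mathbb R\to\mathbb R$. This is a classical property of sorted matchings [5, 7], and the proof above gives it with a change of price.

Put $\Delta(x)=f(x)-f(x-1)$, which is nondecreasing. Define $v(1)=0$ and
$$v(m)=v(m-1)-\Delta(m-a_m)\qquad(2\le m\le n).$$
Each step in price thus makes item $m$ indifferent between slots $m-1$ and $m$, as in the equilibrium prices of position auctions [1, 12]. Moving item $i$ from slot $m-1$ to slot $m$ changes $f(m-a_i)+v(m)$ by
$$\Delta(m-a_i)-\Delta(m-a_m).$$
This is nonpositive for $m\le i$ and nonnegative for $m>i$. So $m=i$ is again a minimizer, and summing over $i$ cancels the prices as before. Taking $f(x)=|x|$ shows that UniCoRn with $\alpha=1$ also minimizes the total absolute ranking error in every session. ∎
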